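\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb}

\newcommand{\proof}{\noindent{\bf Proof:}\ \ }
\newcommand{\qed}{\hfill$\Box$\medskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]
\newcommand{\reals}{\mathbb{R}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\br}{\bar r}
\newcommand{\bu}{\bar u}
\newcommand{\dist}{\mathrm{d}}
\newcommand{\diam}{\mathrm{diam}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}

\begin{document}
\title{The Cost of Steering\\ in Blackwell's Approachability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shimkin's meta-algorithm for approachability selects a steering vector and then plays an
action that keeps the reward in the corresponding supporting half-space of the target.
We ask whether the best choice of vectors and actions always attains the optimal rate
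of the given game. It does not, and the loss can be the entire gap between fast and slow
rates. We construct a finite game and a compact convex set in $\reals^3$ that is approachable
at rate $1/T$, whereas every strategy whose actions force supporting half-spaces, in whatever
directions, has worst-case error $\Omega(T^{-1/2})$. For the negative orthant we obtain
$T^{-1+\epsilon}$ against $T^{-1/2}$, and show that $\epsilon$ cannot be removed for cones.
Conversely, allowing the half-space to be violated by as much as the desired error recovers
the achievable rates. For the rate $1/T$ this tolerance is $O(1/t)$ at stage $t$, and its
exponent is optimal.
\end{abstract}

\section{Introduction}

Blackwell's strategy \cite{black} for approaching a convex set $S$ in a repeated game with
vector payoffs has two steps. The agent first finds the direction from $S$ to the current
average reward. He then plays a mixed action that confines the next reward, whatever Nature
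does, to the half-space that supports $S$ in that direction. Such actions exist for all
directions exactly when $S$ is approachable, and the distance to $S$ after $T$ stages is then
$O(T^{-1/2})$.

Much of the later work concerns the first step. The direction may be the gradient of a
potential \cite{Hart01}, or may be computed from responses to Nature's actions \cite{BS15}.
For cones it may come from online linear optimization \cite{ABH11}, with predictive and
adaptive versions in \cite{FKS21,Kwon26}. The recent equivalence with gradient equilibrium
\cite{LHJT26} is also formulated in terms of a half-space oracle. Shimkin \cite{Shimkin}
used the support function to give a meta-algorithm that applies directly to a general convex
set and accepts any Online Convex Optimization (OCO) algorithm as its first step. He further
showed that one instance of it, Blackwell's own strategy, converges at rate $O(\log T/T)$
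when $S$ is smooth. Thus the scheme is capable of fast convergence. Conditions under which a
game allows the rate $1/T$ were studied in \cite{MP13}.

This suggests a question about the second step. Suppose that the steering vectors, and the
actions that respond to them, are chosen in the best possible way, with full knowledge of the
game. {\em Does the meta-algorithm then converge as fast as any strategy can?}

We show that it may be slower by a factor of order $\sqrt T$. In our main example the myopic
strategy, which minimizes the worst-case distance at the next stage, converges at rate $1/T$.
Yet no strategy that always forces some supporting half-space improves on $T^{-1/2}$. To
converge quickly, the agent must use actions that violate {\em all} supporting half-spaces
at once. The required violations are summable, and we determine their size up to a constant
factor. We also give an example whose target is an orthant, and a general bound on the
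violations that suffice for optimal rates.

The closest earlier result is that of Dann, Mansour, Mohri, Schneider and Sivan \cite{DMMSS}.
They show that the reduction of \cite{ABH11} does not preserve rates, by exhibiting perfectly
approachable instances whose auxiliary learning problem has positive regret. The loss there
is in the regret bound. An action whose rewards all lie in $S$ forces every supporting
half-space, so the second step excludes nothing useful in those instances. Our lower bounds
concern the distance itself, and hold for every choice of directions and responses. A jump from
$T^{-1/2}$ to $1/T$ under a small relaxation was found for calibration in \cite{GR22}, where
the forecaster may announce an interval. That relaxation changes the game, whereas here the
game and the target stay fixed.

Section \ref{sec:model} sets out the model and defines steering strategies.
Section \ref{sec:cost} contains the two separations. Section \ref{sec:tol} shows what can be
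attained with a tolerance, and ends with some remarks. Two calculations are deferred to the
Appendix.

{\em Notation:} Norms, projections and the distance $\dist(r,S)$ are Euclidean. The
coordinates of $r\in\reals^3$ are written $(r_a,r_b,r_c)$, and $\omega(u,v)=(1,u,v)$.
The letter $C$ stands for constants that depend only on the game and the target, and may
change from line to line.

\section{Model and Background}\label{sec:model}

\subsection{Approachability}

We use the model of \cite{Shimkin}. The agent and Nature have finite action sets $I$ and $J$,
and $r:I\times J\to\reals^d$ is extended linearly to mixed actions. At stage $t$ the agent
chooses $x_t\in\Delta(I)$ as a function of $j_1,\dots,j_{t-1}$, Nature chooses $j_t$, and the
smoothed reward is $r_t=r(x_t,j_t)$. Let $R_t=r_1+\dots+r_t$ and $\br_t=R_t/t$, and let $\cR$
be the convex hull of the rewards. Guarantees must hold for all sequences $(j_t)$. Since $x_t$
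is determined by Nature's past actions, we may let $j_t$ depend on $x_t$ in a lower bound.

We will specify a game by a polytope $X$ and affine maps $r(\cdot,j):X\to\reals^d$. This is a
finite game in the above sense: $I$ is the vertex set of $X$, and a mixed action is identified
with its barycenter.

For a nonempty closed convex set $S$, let $h_S(w)=\sup_{s\in S}\inner{w}{s}$. Then
\begin{equation}\label{dist}
\dist(r,S)=\max_{\|w\|\le1}\{\inner{w}{r}-h_S(w)\}.
\end{equation}
For $r\notin S$ the maximum is attained at $w_S(r)$, the unit vector pointing to $r$ from its
projection on $S$. The set is {\em approachable} if some strategy makes $\dist(\br_T,S)$ tend
to zero uniformly over Nature's sequences.

\begin{theorem}[Blackwell, 1956]\label{thm:black}
A closed convex set $S$ is approachable if and only if for every $w$ there is a mixed
action $x$ with
\begin{equation}\label{half}
\inner{w}{r(x,j)}\le h_S(w)\qquad\text{for all } j\in J.
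\end{equation}
In that case, choosing $x_{t+1}$ to satisfy \eqref{half} for $w=w_S(\br_t)$ whenever
$\br_t\notin S$ gives $\dist(\br_T,S)=O(T^{-1/2})$.
\end{theorem}

\subsection{Steering Strategies}

The meta-algorithm of \cite{Shimkin} obtains $w_t$ by running an OCO algorithm on the losses
$h_S(w)-\inner{w}{r_k}$, $k<t$, and then picks any $x_t$ that satisfies \eqref{half} for $w_t$.
We retain only the second requirement.

\begin{definition}[Steering]
A mixed action $x$ is {\bf $\delta$-steering} if there is a unit vector $w$ with
$h_S(w)<\infty$ such that
\[
\inner{w}{r(x,j)}\le h_S(w)+\delta\qquad\text{for all } j\in J.
\]
A strategy has {\bf tolerance} $(\delta_t)$ if $x_t$ is $\delta_t$-steering for every $t$ and
every history. When the tolerance is zero we speak of {\bf steering actions} and
{\bf steering strategies}.
\end{definition}

The vector $w$ need have no relation to the past rewards, and $x$ need not be a function of
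$w$. We exclude only $w=0$ and $h_S(w)=\infty$, for which \eqref{half} is vacuous. When an
algorithm produces such a vector it leaves the action arbitrary, and its guarantee must hold
in particular if a steering action is played. A lower bound for steering strategies therefore
applies to the guarantee of every instance of the meta-algorithm.

\section{The Cost of Steering}\label{sec:cost}

Our main result follows. The case $n=2$ already gives the separation. Larger values of $n$ will
show that the tolerance in Section \ref{sec:tol} has the right exponent.

\begin{theorem}\label{thm:main}
Let $n\ge2$ be an integer and $\sigma=1+\frac1{2n}$. There are a finite game, a compact convex
set $S\subset\reals^3$ and constants $C,\kappa>0$ with the following properties.
\begin{itemize}
\item[(i)] Some strategy with tolerance $Ct^{-\sigma}$ guarantees
$\dist(\br_T,S)\le C/T$ for all $T\ge1$. The same distance bound holds for the myopic strategy,
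which chooses $x_{t+1}$ to minimize the maximum over $j_{t+1}$ of $\dist(\br_{t+1},S)$.
\item[(ii)] For all sufficiently large $T$, and every strategy with tolerance
$\kappa t^{-\sigma}$, some sequence of Nature's actions gives
$\dist(\br_T,S)\ge\kappa/\sqrt T$. The strategy may depend on $T$.
\end{itemize}
In particular, the best rate of a steering strategy is $\Theta(T^{-1/2})$.
\end{theorem}

The frameworks of \cite{ABH11,FKS21,Kwon26} take a cone as their target. Almost the same loss
occurs there.

\begin{theorem}\label{thm:cone}
For every $\epsilon>0$ there is a finite game in which one strategy guarantees
$\dist(\br_T,\reals^3_-)=O(T^{-1+\epsilon})$, whereas every steering strategy has worst-case
error $\Omega(T^{-1/2})$, even if $T$ is known in advance.
\end{theorem}

\subsection{A Strategy for Nature}

Both lower bounds come from the next lemma. For a game in $\reals^3$, write
\[
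P(x;u,v)=\max_{j}\inner{\omega(u,v)}{r(x,j)},\qquad R_t=(a_t,b_t,c_t).
\]
The lemma applies when, against each permitted action, Nature can either gain directly or move
the third coordinate in both directions at a small cost.

\begin{lemma}\label{lem:nature}
Let $T\ge4\max_{r\in\cR}r_c^2$, $v_0=1/100$ and $\eta=v_0/(4\sqrt T)$. Fix $u\in[0,1]$,
$m\in\reals$, $\gamma\in(0,\eta]$ and a set $X_0$ of mixed actions. Suppose that for every
$|v|\le v_0$:
\begin{itemize}
\item[(a)] $h_S(\omega(u,v))\le m+\gamma/4$;
\item[(b)] $P(x;u,v)\ge m$ for all $x$;
\item[(c)] if $x\in X_0$ and $P(x;u,v)<m+\gamma$, then there are $j_+,j_-$ with
\[
|r_c(x,j_+)-r_c(x,j_-)|\ge2,\qquad
\tfrac12\inner{\omega(u,v)}{r(x,j_+)+r(x,j_-)}\ge m-\eta.
\]
\end{itemize}
If a strategy plays in $X_0$ in at least half of the first $T$ stages of every play, then
$\dist(\br_T,S)\ge\gamma/8$ on some play.
\end{lemma}

\proof
Let $\Phi_t=a_t+ub_t+2\eta c_t^2-tm$ and $v_t=4\eta c_{t-1}$ for $t\ge1$, with $\Phi_0=0$. Then
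\[
\Phi_t-\Phi_{t-1}=\inner{\omega(u,v_t)}{r_t}-m+2\eta(c_t-c_{t-1})^2.
\]
As long as $|c_{t-1}|\le\sqrt T$ we have $|v_t|\le v_0$, and Nature maximizes this increment.
It is nonnegative by (b), and it is at least $\gamma$ when $x_t\in X_0$. Indeed, either
$P(x_t;u,v_t)\ge m+\gamma$, or by (c) its average over $j_+$ and $j_-$ is at least
$-\eta+2\eta\ge\gamma$.

If $|c_t|\le\sqrt T$ for all $t\le T$, put $v=2\eta c_T$. Then
\begin{equation}\label{gain}
\inner{\omega(u,v)}{R_T}-Tm\ge\gamma T/2,
\end{equation}
since the left side equals $\Phi_T$. Otherwise, let $\tau\le T$ be the first time with
$|c_\tau|>\sqrt T$, and put $v=v_0\,\mathrm{sign}(c_\tau)$. As $|c_\tau|\le\frac32\sqrt T$,
\[
\inner{\omega(u,v)}{R_\tau}-\tau m
=\Phi_\tau+v_0|c_\tau|\Big(1-\frac{|c_\tau|}{2\sqrt T}\Big)\ge\eta T\ge\gamma T.
\]
From then on Nature applies (b) with this fixed $v$, and \eqref{gain} holds again.
The claim follows from \eqref{gain}, (a) and \eqref{dist}, since $\|\omega(u,v)\|\le2$.
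\qed

\subsection{A Compact Target}

Fix $n\ge2$. On the square $W=[-\frac18,\frac18]^2$ define
\[
h(u,v)=|u|^n(1+v^2)+|u|^{2n+1},\qquad
s(u,v)=(h-uh_u-vh_v,\;h_u,\;h_v),
\]
where $h_u,h_v$ are the partial derivatives. The target is
$S=\mathrm{conv}\{s(u,v):(u,v)\in W\}$. For two points $(u,v)$ and $(u',v')$ of $W$, put
$\bu=\max\{|u|,|u'|\}$ and
\begin{align*}
G&=h(u',v')-\inner{\omega(u',v')}{s(u,v)},\\
\Delta^2&=\bu^{\,n-2}(u'-u)^2+\bu^{\,n}(v'-v)^2 .
\end{align*}
Thus $G$ is the height of $h$ at $(u',v')$ above its tangent plane at $(u,v)$.

\begin{lemma}\label{lem:set}
There is $\kappa_0>0$ such that $G\ge\kappa_0\Delta^2$ throughout $W\times W$. Consequently
$h_S(\omega(u,v))=h(u,v)$ on $W$, and for $(u,v)$ in the interior of $W$ the only maximizer of
$\inner{\omega(u,v)}{\cdot}$ over $S$ is $s(u,v)$. Moreover, $0\in S$, and for all $w$,
\begin{equation}\label{small}
0\le h_S(w)\le\max\{-w_a,|w_b|,|w_c|\}.
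\end{equation}
\end{lemma}
The proof is given in the Appendix.

We turn to the game. The polytope $X$ consists of the tuples
$x=(\theta,\xi,z_0,\dots,z_n,y,k)$, with $k\in\reals^3$, such that
\begin{gather*}
|\theta|\le1,\qquad 0\le\xi\le\tfrac1{100},\qquad 0\le z_i\le1,\qquad |y|\le z_n,\\
\tfrac1{10}(|k_b|+|k_c|)\le k_a\le50.
\end{gather*}
Set $q_0=\xi$, $q_1=1+z_0$, and $q_i=z_{i-1}$ for $2\le i\le n$. Nature has $2n+8$ actions, and
\[
r(x,j)=(z_n,0,y)+k+4e_j(x),
\]
where $e_j(x)$ runs through the vectors
\begin{gather*}
0,\qquad(-1,0,0),\qquad(-z_i,\pm q_i,0)\quad(0\le i\le n),\\
\pm(-y,0,z_n),\qquad(-\xi\mp\theta,0,\pm1).
\end{gather*}
It follows that
\begin{equation}\label{P}
P(x;u,v)=z_n+vy+\inner{\omega(u,v)}{k}+4E,
\end{equation}
where $E=E(x;u,v)$ is given by
\begin{equation}\label{E}
E=\max\big\{0,\ \max_i(|u|q_i-z_i),\ |vz_n-y|,\ |v-\theta|-\xi\big\}.
\end{equation}

It may help to read $u$ and $v$ as prices of the second and third coordinates in terms of the
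first. Nature's last two actions trade the third coordinate at the agent's quote $\theta$, with
a spread $\xi$ that protects him against changes in $v$. The variables $z_i$ and $y$ carry out
successive multiplications by $|u|$ and $v$. (That polynomials can be realized as values of
matrix games is classical; see \cite{MZ81}.) Their effect is to charge a fee of about
$|u|^{n+1}\xi$ for the spread. The target leaves a slack of $|u|^{2n+1}$, so a steering action
can afford only $\xi\le|u|^n$. This is too little when $|u|^n$ is a small multiple of
$T^{-1/2}$. An adequate spread at stage $t$ is of order $1/(t|u|^n)$. Its fee exceeds the slack
by at most $C|u|/t-|u|^{2n+1}=O(t^{-\sigma})$, which is summable. Finally, $k$ serves the
directions far from $(1,0,0)$.

\begin{lemma}\label{lem:fee}
For all $x\in X$ and $|u|,|v|\le\frac1{16}$,
\begin{align}
z_n&\ge\max\{|u|^n(1+|u|\xi),\ |u|^{n-1}z_1\}-\tfrac{16}{15}E,\label{chain}\\
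P(x;u,v)&\ge\tfrac12z_n+\tfrac13k_a+4E,\label{coercive}\\
P(x;u,v)&\ge|u|^n(1+v^2)+|u|^{n+1}\xi.\label{fee}
\end{align}
\end{lemma}

\proof
Iterate $z_i\ge|u|q_i-E$, starting from $i=0$ or from $i=2$. Since
$\sum_{i\ge0}|u|^i\le\frac{16}{15}$, this gives \eqref{chain}. The constraints on $X$ imply
$z_n+vy\ge z_n/2$ and $\inner{\omega(u,v)}{k}\ge(1-\frac{10}{16})k_a$, which gives
\eqref{coercive}. Finally, $vy\ge v^2z_n-|v|E$, so by \eqref{chain},
\[
z_n+vy\ge(1+v^2)|u|^n(1+|u|\xi)-2E.
\]
Substituting in \eqref{P} proves \eqref{fee}.
\qed

\noindent{\bf Proof of Theorem \ref{thm:main}(ii):}\ \
Let $C_1=6^n+2\cdot4^{n+1}$ and $\alpha=1/(400(1+4C_1))$. We apply Lemma \ref{lem:nature} with
\[
m=\gamma=u^n=\alpha/\sqrt T,\qquad \delta=u^{2n+1}=\alpha^{2\sigma}T^{-\sigma},
\]
taking $X_0$ to be the set of $\delta$-steering actions. Note that $\eta=(1+4C_1)m$. For large
$T$, condition (a) follows from the formula for $h$, and (b) follows from \eqref{fee}.

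To verify (c), let $x\in X_0$ and $|v|\le v_0$ satisfy $P(x;u,v)<2m$. By \eqref{coercive},
$E<m/2$, $z_n<4m$ and $k_a<6m$. Then \eqref{chain} and \eqref{E} give
\begin{equation}\label{cheap}
z_n\ge m/3,\qquad z_1\le5u,\qquad|\theta|+\xi\le0.03+o(1).
\end{equation}
Here and below $o(1)$ refers to $T\to\infty$ and is uniform in $x$ and $v$. In particular,
the common part $(z_n,0,y)+k$ of the rewards is $o(1)$.

Let $w$ be any unit vector for which $x$ is $\delta$-steering. We first locate $w$.
Put $\mu=\max\{-w_a,|w_b|,|w_c|\}$. Apply the steering inequality to the actions with
$e_j=(-1,0,0)$, $(-z_1,\pm q_1,0)$ and $(-\xi\mp\theta,0,\pm1)$. By \eqref{cheap} and
\eqref{small},
\[
4\mu\le h_S(w)+0.12+o(1)\le\mu+0.12+o(1).
\]
Hence $\mu\le0.05$ for large $T$, and therefore $w_a\ge0.99$. Thus $w=w_a\,\omega(u',v')$ with
$|u'|,|v'|\le\frac1{16}$, and
\begin{equation}\label{steer}
P(x;u',v')\le h(u',v')+2\delta\le2|u'|^n+2\delta.
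\end{equation}

Next we compare $|u'|$ with $u$. By \eqref{coercive} at $(u',v')$, together with \eqref{cheap}
and \eqref{steer}, we have $m/6\le2|u'|^n+2\delta$. So $|u'|\ge u/4$ for large $T$. The same
inequalities, with $q_1\ge1$, give
\[
|u'|\le z_1+E(x;u',v')\le5u+\tfrac12(|u'|^n+\delta),
\]
so that $|u'|\le6u$. Now \eqref{fee} and the first inequality in \eqref{steer} yield
\[
\xi\le|u'|^n+2\delta/|u'|^{n+1}\le C_1m.
\]
Take for $j_\pm$ the last two actions of Nature. Their third coordinates differ by $8$, and
their average payoff in the direction $\omega(u,v)$ is
\[
z_n+vy+\inner{\omega(u,v)}{k}-4\xi\ \ge\ -4C_1m\ =\ m-\eta.
\]
This proves (c).

Let $\kappa=\min\{\alpha^{2\sigma}/4,\alpha/8\}$. A strategy with tolerance
$\kappa t^{-\sigma}$ plays in $X_0$ at all stages $t\ge T/2$. By Lemma \ref{lem:nature}, its
error on some play is at least $m/8\ge\kappa/\sqrt T$.
\qed

For the upper bound we keep Blackwell's directions, but choose an action that performs well for
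the {\em next} direction, wherever Nature moves it. This is in the spirit of the Be-the-Leader
argument \cite{KV05}. The required estimate is proved in the Appendix.

\begin{lemma}\label{lem:step}
There are $C$ and $t_0$ such that, for every $t\ge t_0$ and $|u|,|v|\le\frac19$, some $x\in X$
satisfies
\[
P(x;u',v')-h(u',v')-tG\le Ct^{-\sigma}
\]
for all $(u',v')\in W$ with $|v'-v|\le\frac1{100}$.
\end{lemma}

\noindent{\bf Proof of Theorem \ref{thm:main}(i):}\ \
Let $D_t=\dist(R_t,tS)$ and $M=\max_{r\in\cR,s\in S}\|r-s\|$. By \eqref{dist},
$|D_{t+1}-D_t|\le M$, and so $D_t\le Mt$. Suppose that $D_t\ge D_*$, where
$D_*>M\max\{1,t_0\}$ is a sufficiently large constant. Write $R_t=ts+D_tw$, where $s$ is the
projection of $\br_t$ on $S$ and $w=w_S(\br_t)$. Whatever the next reward $r$ is, the vector
$w'=w_S(\br_{t+1})$ is defined, and \eqref{dist} gives
\begin{equation}\label{identity}
D_{t+1}=D_t\inner{w'}{w}+\big[\inner{w'}{r}-h_S(w')\big]-t\big[h_S(w')-\inner{w'}{s}\big].
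\end{equation}
The first bracket is at most $M$ and the second is nonnegative. Since $D_{t+1}\ge D_t-M$,
\begin{equation}\label{close}
\|w'-w\|^2\le4M/D_*.
\end{equation}
Put $\nu=\max\{|w_b|,|w_c|\}$. There are two cases.

Suppose first that $w_a\ge9\nu$. Then $w$ is a positive multiple of $\omega(u,v)$ with
$|u|,|v|\le\frac19$, and $s=s(u,v)$ by Lemma \ref{lem:set}. Play the action of
Lemma \ref{lem:step}. Taking $(u',v')=(u,v)$ there shows that it is $Ct^{-\sigma}$-steering,
with the vector $w$. For $D_*$ large, \eqref{close} ensures that
$w'=\omega(u',v')/\|\omega(u',v')\|$ with $(u',v')\in W$ and $|v'-v|\le\frac1{100}$.
By \eqref{identity},
\[
D_{t+1}-D_t\le\frac{P(x;u',v')-h(u',v')-tG}{\|\omega(u',v')\|}\le Ct^{-\sigma}.
\]

Suppose next that $w_a<9\nu$. Then $w_a-10\nu\le-\frac1{10}$. This is clear if
$\nu\ge\frac1{10}$, and otherwise $w_a^2>0.98$ forces $w_a<-0.9$. Choose $k$ with $k_a=50$ and
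$\inner{w}{k}=50(w_a-10\nu)\le-5$, and set all other variables to zero. Then $\|e_j\|\le1$, so
$\inner{w}{r}\le-1$ for every $j$. As $h_S\ge0$, this is a steering action. For $D_*$ large,
\eqref{close} gives $\inner{w'}{r}\le0$, and \eqref{identity} gives $D_{t+1}\le D_t$.

Whatever is played when $D_t<D_*$, we conclude that
\[
D_T\le D_*+M+C\sum_{t\ge1}t^{-\sigma}<\infty\qquad\text{for all }T.
\]
In particular $S$ is approachable, so by Theorem \ref{thm:black} steering actions may be used
whenever $D_t<D_*$. The resulting strategy has the stated tolerance. The myopic strategy
satisfies the same one-stage bounds on $D_{t+1}$, and hence the same bound on $D_T$.
\qed

\begin{remark}[Lifting]
{\rm The scheme of \cite{ABH11} treats a compact set by embedding it in a cone of one more
dimension. A vector in the polar of that cone imposes $\inner{w}{r(x,j)}\le\ell$ for some
$\ell\ge h_S(w)$, whereas the direct formulation always has $\ell=h_S(w)$. The extra coordinate
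can therefore encode a tolerance, and Theorem \ref{thm:main}(ii) does not apply to the lifted
scheme. Theorem \ref{thm:cone} concerns the same scheme run on a target that is already a cone.}
\end{remark}

\subsection{The Negative Orthant}

\noindent{\bf Proof of Theorem \ref{thm:cone}:}\ \
Choose an integer $n\ge1$ with $\beta=1/(n+2)\le\epsilon$. Let $V$ be the triangle
$\{u\ge0,\ u+|v|\le\frac12\}$, and
\[
S=\{r:\inner{\omega(u,v)}{r}\le0\ \text{ for all }(u,v)\in V\}.
\]
An invertible linear map takes $S$ to $\reals^3_-$. Such a map preserves the set of steering
actions and changes distances by bounded factors, so we may work with $S$. The nonzero vectors
with $h_S(w)<\infty$ are the positive multiples of $\omega(u,v)$, $(u,v)\in V$, and $h_S$
vanishes on them.

The agent chooses $p\in[0,\frac12]$, $\xi\in[0,1]$ and $\theta,z_1,\dots,z_n\in[-1,1]$.
Put $z_0=\xi-p$ and $r(x,j)=(z_n,0,0)+4e_j(x)$, where $e_j(x)$ runs through
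\begin{gather*}
0,\qquad(-z_i,z_{i-1},0)\quad(1\le i\le n),\\
(p,-1,0),\qquad(-2p,1,0),\qquad(-\xi\mp\theta,0,\pm1).
\end{gather*}
Now $P(x;u,v)=z_n+4E$, with
\[
E=\max\big\{0,\ \max_i(uz_{i-1}-z_i),\ p-u,\ u-2p,\ |v-\theta|-\xi\big\}.
\]
For $0\le u\le\frac12$, iterating $z_i\ge uz_{i-1}-E$ and using $p\le u+E$ gives
\begin{equation}\label{conefee}
z_n\ge u^n(\xi-u)-3E,\qquad P(x;u,v)\ge u^n(\xi-u)+E.
\end{equation}

{\em Lower bound.} Apply Lemma \ref{lem:nature} with $u=10^{-4}/\sqrt T$, $m=-u^{n+1}$,
$\gamma=u/4$, and $X_0$ the set of steering actions. Condition (a) holds since
$u^n\le\frac1{16}$, and (b) follows from \eqref{conefee}. Suppose that $x\in X_0$ and
$P(x;u,v)<m+\gamma$. Then $E<u/4$, and hence $0<p<5u/4$. Choose $(u',v')\in V$ with
$P(x;u',v')\le0$, and let $E'=E(x;u',v')$. By \eqref{conefee},
\[
0\le E'\le(u')^n(u'-\xi)\le u'/2.
\]
If $u'=0$, then $p\le E'=0$, a contradiction. Hence $u'>0$ and $\xi\le u'$. Also
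$u'-2p\le E'\le u'/2$, so $\xi\le4p<5u$. The last two actions of Nature thus have average
payoff
\[
z_n-4\xi\ge m-3E-20u\ge m-21u\ge m-\eta.
\]
This proves (c), and the error is at least $u/32$.

{\em Upper bound.} Define the convex functions
\[
\phi(b)=6\ln(1+e^{b/12}),\qquad\chi_t(c)=\sqrt{c^2/4+t^{2\beta}},
\]
and let $\Psi_t(a,b,c)=a+\phi(b)+\chi_t(c)$. Then $\Psi_t(R)\ge\inner{\omega(u,v)}{R}$ for all
$(u,v)\in V$, so it suffices to show that $\Psi_T(R_T)\le CT^\beta$. At stage $t$ play
\[
p=\phi'(b_{t-1}-4),\quad\theta=\chi_t'(c_{t-1}),\quad\xi=t^{-\beta},\quad
z_i=\max\{pz_{i-1},2pz_{i-1}\}.
\]
This action is feasible, as $0<\phi'<\frac12$ and $|\chi_t'|\le\frac12$. Let $u=\phi'(b_t)$ and
$v=\chi_t'(c_t)$ be the slopes after Nature's move. The coordinates $b$ and $c$ change by at most
$4$ in a stage. Since $0<(\ln\phi')'<\frac1{12}$ and $e^{2/3}<2$, we get $p\le u\le2p$. Since
$\chi_t''\le t^{-\beta}/4$, we get $|v-\theta|\le\xi$. Thus $E(x_t;u,v)=0$, and by convexity
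\[
\Psi_t(R_t)-\Psi_t(R_{t-1})\le\inner{\omega(u,v)}{r_t}\le z_n.
\]
If $p\ge\xi$ then $z_n\le0$. Otherwise $z_n=(2p)^n(\xi-p)\le2^n\xi^{n+1}=2^nt^{\beta-1}$.
Finally, $\Psi_t-\Psi_{t-1}\le t^\beta-(t-1)^\beta$ pointwise. Summing over $t$,
\[
\Psi_T(R_T)\le6\ln2+(1+2^n/\beta)\,T^\beta .
\]
\qed

\section{Steering with a Tolerance}\label{sec:tol}

We now show that a tolerance equal to the desired error is enough. We take $S=S_0+Q$, where
$S_0$ is compact and convex, $Q$ is a closed convex cone, and $S\ne\reals^d$. This includes
compact convex sets, cones and polyhedra. The proof applies the extremal aiming method of
Krasovskii and Subbotin \cite{KS88} to the convex hull of the states that a given strategy can
reach. Taking this hull jointly in time and space controls the tolerance.

\begin{theorem}\label{thm:tol}
Let $g:[0,\infty)\to[0,\infty)$ be continuous and concave, with $g(T)/T\to0$. Suppose that some
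strategy guarantees $\dist(\br_T,S)\le g(T)/T$ for all $T\ge1$. Then some strategy with
tolerance $g(t)/t$ guarantees
\[
\dist(\br_T,S)\le\frac{g(T)+\diam(\cR)}{T},\qquad T\ge1.
\]
If $S$ is a cone and $g$ is constant, this bound is attained by a steering strategy.
\end{theorem}

\proof
The function $h_S$ is finite exactly on the polar cone $Q^o$. Let $\cK$ be the closed convex hull
of the points $(t,R_t+q)$, where $t\ge0$, $q\in Q$, and $R_t$ is reachable under the given
strategy. Let $K_t=\{R:(t,R)\in\cK\}$. These sets are nonempty, closed and convex, and
$K_t+Q=K_t$. They have three further properties for $t\ge1$.
\begin{itemize}
\item[1.] For $R\in K_t$ and unit $w\in Q^o$, we have $\inner{w}{R}\le th_S(w)+g(t)$. Indeed,
this inequality defines a closed convex set of pairs $(t,R)$ that contains the generators
of $\cK$. By \eqref{dist}, $\dist(R,tS)\le g(t)$.
\item[2.] For $y\in K_{t-1}$ there is $x$ with $y+r(x,j)\in K_t$ for all $j$. Indeed, the points
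$\zeta$ for which some $x$ gives $\zeta+(1,r(x,j))\in\cK$ for all $j$ include the generators.
They form a convex set because $r$ is linear in $x$, and a closed set because $\Delta(I)$ is
compact.
\item[3.] $\frac{t-1}{t}K_t\subset K_{t-1}$, because $(0,0)\in\cK$.
\end{itemize}

At stage $t$, let $y$ be the projection of $R_{t-1}$ on $K_{t-1}$. If $y=R_{t-1}$, play any
steering action; one exists by Theorem \ref{thm:black}. Property 2 then gives
$\dist(R_t,K_t)\le\diam(\cR)$. Otherwise play the action that property 2 assigns to $y$, so that
$\dist(R_t,K_t)\le\dist(R_{t-1},K_{t-1})$. By induction $\dist(R_T,K_T)\le\diam(\cR)$, and
property 1 yields the distance bound.

It remains to check the tolerance when $y\ne R_{t-1}$. Let $w$ be the unit vector along
$R_{t-1}-y$. Then $y$ maximizes $\inner{w}{\cdot}$ over $K_{t-1}$, and in particular $w\in Q^o$.
For $r=r(x_t,j)$, property 3 gives $\frac{t-1}{t}\inner{w}{y+r}\le\inner{w}{y}$. Hence
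\[
\inner{w}{r}\le\frac1t\inner{w}{y+r}\le h_S(w)+\frac{g(t)}{t}.
\]

If $S=Q$ is a cone and $g$ is constant, replace every $K_t$ by the single set $K$, the closed
convex hull of all the points $R_t+q$. Properties 1 and 2 hold as before, and so does the
distance bound. Now $y+r\in K$, and $y$ maximizes $\inner{w}{\cdot}$ over $K$. Therefore
$\inner{w}{r}\le0=h_S(w)$.
\qed

The positive and negative results match in two respects. First, the last assertion of
Theorem \ref{thm:tol} shows that Theorem \ref{thm:cone} is false with $\epsilon=0$. So steering
preserves the rate $1/T$ for cones, but can reduce it to $T^{-1/2}$ for compact sets. Second, a
tolerance of $O(1/t)$ preserves the rate $1/T$ for every compact convex target. By
Theorem \ref{thm:main} with $2n>1/\epsilon$, no tolerance of order $t^{-1-\epsilon}$ does so.
(The proof of part (ii) uses the tolerance only at stages $t\ge T/2$, so the constant in front
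does not matter.)

We close with two remarks on scope. Like the fast rate in \cite{Shimkin}, our results concern the
smoothed rewards. These are the actual rewards when the agent chooses a point of a convex set,
as in \cite{ABH11}, whereas sampling pure actions may add an error of order $T^{-1/2}$. Also,
the loss exhibited here requires a nonsmooth target. Under the bounded curvature assumption of
\cite{Shimkin}, Blackwell's strategy is already within a factor $O(\log T)$ of the rate $1/T$.

\appendix
\section*{Appendix}

{\bf Proof of Lemma \ref{lem:set}:}\ \
The function $h$ is $C^2$, and its term $|u|^{2n+1}$ is convex. For a vector $(d_1,d_2)$ put
$A=n|u|^{(n-2)/2}|d_1|$ and $B=|u|^{n/2}|d_2|$, with the convention $0^0=1$. On $W$, the Hessian
form of $h$ at this vector is at least
\[
\tfrac{n-1}{n}A^2-4|v|AB+2B^2\ \ge\ \tfrac14A^2+\tfrac74B^2\ \ge\ |u|^{n-2}d_1^2+|u|^nd_2^2.
\]
By homogeneity and compactness there is $\kappa_0>0$ such that
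\[
\int_0^1(1-\tau)\,|(1-\tau)u+\tau u'|^i\,d\tau\ge\kappa_0\bu^{\,i},\qquad i\in\{n-2,n\}.
\]
Taylor's formula now gives $G\ge\kappa_0\Delta^2$.

Thus $h$ is the maximum of its tangent planes on $W$, which says that
$h_S(\omega(u,v))=h(u,v)$. If $s\in S$ attains this value at an interior point $(u,v)$, then
$\inner{\omega(\cdot,\cdot)}{s}$ is an affine minorant of $h$ that touches it there. It must be
the tangent plane, so $s=s(u,v)$.

Next, $s(0,0)=0$. Every tangent plane is at most $h(0,0)=0$ at the origin, so $s_a\le0$ on $S$.
On $W$ we have $|h_u|,|h_v|\le\frac13$. As $h\ge0$, the first coordinate of $s(u,v)$ is at least
$-\frac1{12}$. Hence $|s_a|+|s_b|+|s_c|\le1$ on $S$, and \eqref{small} follows.
\qed

\noindent{\bf Proof of Lemma \ref{lem:step}:}\ \
Let $\lambda=2^{n+1}/\kappa_0$, and let $p>|u|$ be the unique solution of
\[
(p-|u|)\,p^{n-2}=\lambda/t.
\]
If $p>2|u|$, then $p-|u|>p/2$. Therefore
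\begin{equation}\label{dich}
\text{either}\quad p\le2|u|\quad\text{or}\quad p^{n-1}\le2\lambda/t.
\end{equation}
Choose $t_0$ so that $p\le\frac14$ whenever $t\ge t_0$ and $|u|\le\frac19$. Define
\[
k=0,\qquad\theta=v,\qquad\xi=\min\Big\{\frac1{100},\frac{\lambda}{tp^n}\Big\},\qquad
z_i=pq_i,\qquad y=vz_n,
\]
where the $z_i$ are determined in the order $i=0,\dots,n$. This is a point of $X$. Since
$p^n-|u|^n\le np^{n-1}(p-|u|)=n\lambda p/t$,
\begin{equation}\label{zn}
z_n=p^n(1+p\xi)\le|u|^n+(n+1)\lambda p/t.
\end{equation}

Write $d_u=|u'-u|$ and $d_v=|v'-v|$. We bound the terms of $E(x;u',v')$ in \eqref{E}, using the
inequality $d-\varepsilon\le d^2/(4\varepsilon)$ for $\varepsilon>0$.

If a term $|u'|q_i-z_i=(|u'|-p)q_i$ is positive, then $p<\bu$. As $q_i\le2$, the term is at most
\[
2\big(d_u-(p-|u|)\big)\le\frac{tp^{n-2}d_u^2}{2\lambda}\le\frac{t\Delta^2}{\lambda}.
\]
If the term $d_v-\xi$ is positive, then $\xi=\lambda/(tp^n)<\frac1{100}$. In that case
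$p^{n-1}\ge p^n>2\lambda/t$, so $p\le2\bu$ by \eqref{dich}, and
\[
d_v-\xi\le\frac{tp^nd_v^2}{4\lambda}\le\frac{2^{n-2}t\Delta^2}{\lambda}.
\]
The remaining term is $|v'z_n-y|=z_nd_v$. By the choice of $\lambda$, we obtain
$4E\le4z_nd_v+\kappa_0t\Delta^2/2$.

Note that $1+vv'+4d_v\le1+v'^2+5d_v\le2$. Hence \eqref{P} and \eqref{zn} give
\[
P(x;u',v')\le\bu^{\,n}(1+v'^2)+5\bu^{\,n}d_v+Cp/t+\kappa_0t\Delta^2/2.
\]
On the other hand, $0\le\bu-|u'|\le d_u$, so by the mean value theorem,
\[
h(u',v')\ge\bu^{\,n}(1+v'^2)+\bu^{\,2n+1}-C\bu^{\,n-1}d_u.
\]
Both $\bu^{\,n-1}d_u$ and $\bu^{\,n}d_v$ are at most $\bu^{\,n/2}\Delta$. Using
$G\ge\kappa_0\Delta^2$, we arrive at
\[
P(x;u',v')-h(u',v')-tG\le
\Big(C\bu^{\,n/2}\Delta-\frac{\kappa_0t}{2}\Delta^2\Big)+\frac{Cp}{t}-\bu^{\,2n+1}.
\]
Maximizing over $\Delta$ bounds the expression in parentheses by $C\bu^{\,n}/t\le C\bu/t$.
By \eqref{dich}, $p/t\le2\bu/t+Ct^{-1-1/(n-1)}\le2\bu/t+Ct^{-\sigma}$. Finally,
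$C\bu/t-\bu^{\,2n+1}$ is positive only if $\bu<(C/t)^{1/(2n)}$, and is therefore at most
$(C/t)^{\sigma}$. This proves the lemma.
\qed

\end{document}
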